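\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Robust Generalized Chinese Remainder Theorem for Two Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Xia, Wang and Wang studied the recovery of two integers from unordered, erroneous remainders modulo $Mm_1,\ldots,Mm_K$, where the $m_k>1$ are pairwise co-prime. Their main theorem says that remainder errors of size at most $\tau<M/8$ cause a reconstruction error of at most $\tau$. We obtain this guarantee from one triangle inequality, by rounding every remainder relative to the midpoint of a single residue set. The argument needs no sorting, clustering or search for a gap. For $K\ge3$ it covers all integers in $[0,Md-3M/4]$, where $Md$ is the error-free dynamic range, and one extra test extends it to $[0,Md-M/2]$. For $M>8$, no algorithm has the guarantee on all of $[0,Md)$. We also give a short proof for the original estimates of Li \emph{et al.}, under the range condition that their proof uses tacitly.
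\end{abstract}

\section{Introduction}

The Chinese remainder theorem (CRT) recovers an integer from its remainders. The generalized CRT recovers several integers when each modulus supplies only an unordered set of remainders, as happens in frequency estimation from undersampled waveforms \cite{xia99}. For two integers and pairwise co-prime moduli $m_1,\ldots,m_K$, the error-free problem was treated in \cite{xx14,wang15}, and the largest dynamic range $d$ was found in \cite{wang15}.

Robustness against remainder errors comes from multiplying the moduli by a common factor $M$. For one integer, errors below $M/4$ can then be tolerated, and the closed-form method of Wang and Xia \cite{wx10} achieves this by comparing every remainder with a reference remainder; see \cite{survey} for a survey. For two integers, Li, Xia, Wang and Wang \cite[Theorem 2]{li} showed that errors of size at most $\tau<M/8$ lead to estimates within $\tau$ of the integers. They sort the $2K$ remainders modulo $M$ and split them into two clusters, and their proof follows the clusters through several levels of cases.

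The simplest later argument that we know is due to Xiao, Huang, Ye and Xiao \cite{xhyx}; see also its summary in \cite[Lemma 2 and Algorithm 1]{xx18}. It uses different estimates and handles $L$ integers with errors below $M/(4L)$. All $LK$ remainders are sorted on the circle $\mathbb R/M\mathbb Z$. One proves that they leave a large gap, and then that cutting the circle in this gap preserves the order of the errors of each integer. The quotients by $M$ can then be passed to an error-free generalized CRT. A different tradeoff, with larger remainder errors but a smaller range and a weaker accuracy guarantee, is given in \cite{xzx}.

We keep the reduction to an error-free problem, which is due to \cite{li,xhyx}, and combine it with the reference idea of \cite{wx10}. The new observation is that one residue set already tells us where to cut. Its two elements lie within $M/4$ of some point $c$ of the circle. Every other remainder therefore lies within $M/4+2\tau<M/2$ of $c$, and rounding relative to $c$ gives consistent quotients. This inequality replaces the clustering lemma of \cite{li}, as well as the gap and order arguments of \cite{xhyx}. Together with a short error-free lemma, which we also prove, it gives Theorem~\ref{main}. Only the traditional CRT is assumed.

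The range needs some care. Theorem 2 of \cite{li} is stated without a range, and the surrounding text refers to the error-free range $[0,Md)$.\footnote{Statement numbers and comments refer to the arXiv version of \cite{li} from October 2015.} On that whole range the guarantee is false for every algorithm once $M>8$. The algorithm of \cite{li} can fail above $Md-M/2$ even without errors. Under a condition on the moduli that holds whenever $K\ge3$, Theorem~\ref{main} covers $[0,Md-3M/4]$ and Theorem~\ref{sharp} covers $[0,Md-M/2]$. Theorem~\ref{orig} proves the bound for the estimates of \cite{li} themselves, with the missing range hypothesis made explicit.

Section~\ref{problem} fixes the model, and Section~\ref{exact} treats error-free residue sets. Section~\ref{robust} contains the three theorems, and Section~\ref{concl} concludes.

\section{Problem Description}\label{problem}

Suppose that a waveform with two integer frequencies $N_1,N_2\ge0$ is sampled at the rates $M_k=Mm_k$, $k=1,\ldots,K$. Here $M$ is a positive integer and $1<m_1<\cdots<m_K$ are pairwise co-prime. The peaks of the $k$th discrete Fourier transform give an erroneous residue set $\tilde R_k=\{\tilde r_{1,k},\tilde r_{2,k}\}$, where
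\begin{equation}\label{model}
\tilde r_{l,k}\equiv x_{l,k}\pmod{M_k},\qquad x_{l,k}=N_l+\Delta_{l,k}.
\end{equation}
The errors $\Delta_{l,k}$ are real numbers, and we put $\tau=\max_{l,k}|\Delta_{l,k}|$. This includes the model of \cite{li}, in which $\tilde r_{l,k}$ equals the true remainder plus $\Delta_{l,k}$, and it also allows a remainder to wrap around modulo $M_k$.

All pairs written with braces are unordered and may have equal entries. A residue set with one element is read as such a pair. Neither the labels $l$ nor $\tau$ are known to the algorithm. We call its output $\{\hat N_1,\hat N_2\}$ \emph{robust} if, in a suitable order,
\begin{equation}\label{goal}
|\hat N_l-N_l|\le\tau,\qquad l=1,2.
\end{equation}

We write $\mathbb Z_n=\{0,\ldots,n-1\}$, and $[y]$ for the integer with $-1/2\le y-[y]<1/2$. Let
\begin{equation}\label{defd}
\Gamma=\prod_{k=1}^Km_k,\qquad
d=\min_{I\subseteq\{1,\ldots,K\}}\Big\{\prod_{k\in I}m_k+\prod_{k\notin I}m_k\Big\}=d_1+d_2,
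\end{equation}
where $d_1,d_2$ are the two products for a minimizing $I$. We assume throughout that
\begin{equation}\label{standing}
2d<\Gamma .
\end{equation}
This holds for every $K\ge3$, since then $d\le m_2+\Gamma/m_2\le\Gamma/8+\Gamma/3$. In particular, it holds under the hypotheses $m_1\ge3$, $K>2$ of the range theorem in \cite{li}. Remark 1 deals with the other moduli.

\section{Generalized CRT for Two Integers Without Remainder Errors}\label{exact}

Each $m_k$ divides $d_1$ or $d_2$, so the pairs $\{0,d\}$ and $\{d_1,d_2\}$ have the same residue sets modulo $m_1,\ldots,m_K$. The next lemma is essentially the range theorem of \cite{wang15}. We include a direct proof.

\begin{lemma}\label{unique}
If two different pairs of integers from $\{0,\ldots,d\}$ have the same residue sets modulo $m_1,\ldots,m_K$, then one of them is $\{0,d\}$.
\end{lemma}

\begin{IEEEproof}
Let the pairs be $\{P_1,P_2\}$ and $\{Q_1,Q_2\}$. Their sums are congruent modulo $\Gamma$, and hence equal by (\ref{standing}). As the pairs differ, $u=P_1-Q_1$ and $v=P_1-Q_2$ are both nonzero. Each $m_k$ divides $u$ or $v$, so (\ref{defd}) gives
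$$
d\le|u|+|v|=\max\{|u+v|,|u-v|\}=\max\{|P_1-P_2|,|Q_1-Q_2|\}.
$$
Thus one of the pairs is $\{0,d\}$.
\end{IEEEproof}

A pair from $\{0,\ldots,d\}$ other than $\{0,d\}$ can be computed by the known method of symmetric polynomials; see \cite{xx14,wang15,xhyx}. The traditional CRT gives $S=Q_1+Q_2$ exactly and $Q_1Q_2$ modulo $\Gamma$. Hence $(Q_1-Q_2)^2=S^2-4Q_1Q_2$ is known modulo $4\Gamma$, and it lies in $[0,d^2)$. One tries these at most $\lceil d^2/(4\Gamma)\rceil$ values and keeps the pair in range that has the given residue sets.

\textbf{Example 1.} For the moduli $3,5,7$ we have $\Gamma=105$ and $d=22$. The residue sets $\{1,2\}$, $\{1,4\}$, $\{4,5\}$ give $S=30$ and $Q_1Q_2\equiv104\pmod{105}$. So $(Q_1-Q_2)^2\equiv64\pmod{420}$, and the pair is $\{11,19\}$.

\section{Robust Generalized CRT for Two Integers}\label{robust}

\subsection{Reconstruction from One Reference Residue Set}

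\noindent\textbf{Step 1} Choose $c\in[-3M/8,\,5M/8)$ such that both elements of $\tilde R_1$ are within $M/4$ of $c+M\mathbb Z$. To do so, shift one element by a multiple of $M$ until it is within $M/2$ of the other, and reduce their midpoint modulo $M$.

\noindent\textbf{Step 2} Split every observed remainder into a quotient and an offset:
$$
q_{l,k}=\Big[\frac{\tilde r_{l,k}-c}{M}\Big],\qquad w_{l,k}=\tilde r_{l,k}-Mq_{l,k}.
$$

\noindent\textbf{Step 3} Find the pair $\{\hat Q_1,\hat Q_2\}$ from $\mathbb Z_d$ that is congruent to $\{q_{1,k},q_{2,k}\}$ modulo $m_k$ for every $k$.

\noindent\textbf{Step 4} Take any $k$ with $\hat Q_1\not\equiv\hat Q_2\pmod{m_k}$, or any $k$ at all if $\hat Q_1=\hat Q_2$. Match the two elements of $\tilde R_k$ with $\hat Q_1,\hat Q_2$ according to their quotients modulo $m_k$. Let $\hat N_l$ be $M\hat Q_l$ plus the offset of the element matched with $\hat Q_l$.

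\medskip
\textbf{Example 2.} We use the data of \cite[Examples 3--5]{li}. Here $M=100$, the $m_k$ are $3,5,7$, the integers are $1098$ and $1898$, and the observed sets are $\{108,209\}$, $\{92,399\}$, $\{397,507\}$, so $\tau=11$. Step 1 gives $c=8.5$. Step 2 gives the residue sets of Example 1, so Step 3 gives $\{11,19\}$. With $k=1$, Step 4 returns $\{1109,1908\}$.

\begin{theorem}\label{main}
If $\tau<M/8$ and $0\le N_1,N_2\le Md-3M/4$, then the output of Steps 1--4 is robust.
\end{theorem}

\begin{IEEEproof}
By Step 1 there are integers $Q_1,Q_2$ with $|x_{l,1}-c-MQ_l|\le M/4$. Hence, for every $k$,
\begin{equation}\label{triangle}
|x_{l,k}-c-MQ_l|\le M/4+2\tau<M/2 .
\end{equation}
Since $\tilde r_{l,k}$ differs from $x_{l,k}$ by a multiple of $Mm_k$, Step 2 yields
\begin{equation}\label{key}
q_{l,k}\equiv Q_l\pmod{m_k},\qquad w_{l,k}=x_{l,k}-MQ_l .
\end{equation}
From $|N_l-c-MQ_l|\le M/4+\tau<3M/8$ and the interval chosen for $c$, we get
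\begin{equation}\label{range}
N_l-M<MQ_l<N_l+3M/4 .
\end{equation}
Thus $Q_l\in\mathbb Z_d$, and Step 3 returns $\{Q_1,Q_2\}$ by Lemma~\ref{unique}.

If $Q_1\ne Q_2$, then $0<|Q_1-Q_2|<\Gamma$, so an index $k$ as in Step 4 exists, and $\tilde r_{l,k}$ is matched with $Q_l$. If $Q_1=Q_2$, the matching does not matter. In both cases (\ref{key}) shows that the output is $\{x_{1,k},x_{2,k}\}$, which satisfies (\ref{goal}).
\end{IEEEproof}

\subsection{The Largest Dynamic Range}

In the next quarter period above the range of Theorem~\ref{main}, the quotient pair may be $\{0,d\}$. The offsets distinguish it from $\{d_1,d_2\}$.

\medskip
\noindent\textbf{Step 3$'$} Test whether, for every $k$, the elements of $\tilde R_k$ can be ordered so that their quotients are $0$ and $d$ modulo $m_k$, and the first offset exceeds the second by more than $M/4$. If so, take $\{\hat Q_1,\hat Q_2\}=\{0,d\}$. Otherwise perform Step 3 among the pairs from $\{0,\ldots,d\}$ other than $\{0,d\}$.

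\begin{theorem}\label{sharp}
1) If $\tau<M/8$ and $0\le N_1,N_2\le Md-M/2$, then the output of Steps 1, 2, 3$'$, 4 is robust.

2) Let $t$ be an integer with $0<t<M/8$. In the model (\ref{model}), no algorithm is robust for all $0\le N_1,N_2\le Md-4t$ and all errors with $\tau\le t$.
\end{theorem}

\begin{IEEEproof}
1) Relations (\ref{key}) and (\ref{range}) still hold, and now $0\le Q_l\le d$. By Lemma~\ref{unique} and the last paragraph of the previous proof, it suffices to show that the test succeeds exactly when $\{Q_1,Q_2\}=\{0,d\}$. Put
$$
e_k=w_{1,k}-w_{2,k}=M(Q_2-Q_1)-(N_2-N_1)+\Delta_{1,k}-\Delta_{2,k}.
$$
If, say, $(Q_1,Q_2)=(0,d)$, then $e_k\ge M/2-2\tau>M/4$ for all $k$, and the test succeeds. Conversely, if it succeeds, then $|e_k|>M/4$ for all $k$. Any two $e_k$ differ by at most $4\tau<M/2$, so they all have the same sign, say positive. Then $Q_1\equiv0$ and $Q_2\equiv d$ modulo every $m_k$, whence $(Q_1,Q_2)=(0,d)$.

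2) The pairs $\{0,Md-4t\}$ and $\{Md_1-2t,Md_2-2t\}$ both lie in the range. With errors $\pm t$, each of them produces the residue set $\{-t,Md-3t\}$ modulo every $M_k$. No number is within $t$ both of $0$ and of an element of the second pair.
\end{IEEEproof}

For $M>8$, the largest admissible $t$ shows that the endpoint $Md-M/2$ cannot be increased by $4$. The full range $[0,Md)$ fails for $M>8$ even if wrap-around is excluded. Indeed, no $m_k$ divides $d$, so adding $1$ to each remainder of $Md-1$ turns the residue sets of $\{0,Md-1\}$ into the error-free residue sets of $\{Md_1,Md_2\}$.

\subsection{The Estimates of Li, Xia, Wang and Wang}

We restate the estimates of \cite{li} in our notation. Reduce the $2K$ observed remainders modulo $M$ and sort them as $0\le z_1\le\cdots\le z_{2K}<M$. Extend the sequence to all integer indices by $z_{i+2K}=z_i+M$, and put $D_i=z_{i+1}-z_i$. Let $k_0\in\{1,\ldots,K\}$ maximize $D_k+D_{k+K}$, and form the lists
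$$
\Omega_2=(z_{k_0-K+1},\ldots,z_{k_0}),\qquad \Omega_1=(z_{k_0+1},\ldots,z_{k_0+K}).
$$
If $\max\Omega_1-\min\Omega_2>M/2$, subtract $M$ from every entry of $\Omega_1$. Let $\overline\omega_1,\overline\omega_2$ be the means of the resulting lists.

Each $\tilde r_{l,k}$ is congruent modulo $M$ to an entry of some list $\Omega_s$. Take that entry as its offset $w_{l,k}$, and take $q_{l,k}=[(\tilde r_{l,k}-\overline\omega_s)/M]$, read modulo $m_k$, as its quotient. Now apply Step 3. If $\hat Q_1=\hat Q_2$, the estimates are $M\hat Q_1+\overline\omega_1$ and $M\hat Q_1+\overline\omega_2$. Otherwise they are the averages of the outputs $\hat N_l$ of Step 4 over all $k$ with $\hat Q_1\not\equiv\hat Q_2\pmod{m_k}$.

\begin{theorem}\label{orig}
Let $\tau<M/8$. Then these quotients and offsets satisfy (\ref{key}) for some integers $Q_1,Q_2$. If $Q_1,Q_2\in\mathbb Z_d$, the estimates of \cite{li} are robust. This is the case whenever
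\begin{equation}\label{origrange}
x_{l,1}\ge0\quad\text{and}\quad N_l\le Md-M/2-3\tau,\qquad l=1,2.
\end{equation}
\end{theorem}

The proof is given in the Appendix. The condition $x_{l,1}\ge0$ holds if $N_l\ge\tau$. In the model of \cite{li}, it also holds whenever the observed remainders are nonnegative.

The hypothesis $Q_1,Q_2\in\mathbb Z_d$ is used tacitly in \cite{li}, at the point where the algorithm of \cite{wang15} is invoked, and it cannot be omitted. For example, take $\tau=0$ and the pair $\{0,Md-u\}$ with $0<u<M/2$. The offsets are $0$ and $-u$, so $\{Q_1,Q_2\}=\{0,d\}$. Step 3 returns $\{d_1,d_2\}$, and neither estimate is $0$.

\textbf{Remark 1.} The proofs of Theorems~\ref{main} and~\ref{orig} use only two facts about $d$: that $d\le\Gamma$, and that pairs from $\mathbb Z_d$ are determined by their residue sets. For moduli violating (\ref{standing}), both theorems therefore hold with $d$ replaced by any integer having these two properties.

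\textbf{Remark 2.} Any $L$ points of the circle lie within $M/2-M/(2L)$ of a common point $c$. So for $L$ integers, the argument of (\ref{triangle}) gives (\ref{key}) when $\tau<M/(4L)$. This recovers the reduction of \cite{xhyx} to the error-free problem, again with the cut chosen from one residue set.

\section{Conclusion}\label{concl}

The bound $M/8$ in the robust generalized CRT for two integers comes from the inequality $M/4+2\tau<M/2$. Rounding relative to the midpoint of one residue set reduces the problem to the error-free one. Under (\ref{standing}), and with one boundary test, this gives robust estimates on $[0,Md-M/2]$. The original estimates of \cite{li} satisfy the same relation (\ref{key}), and they are robust whenever their quotients lie in the error-free range.

\section*{Appendix: Proof of Theorem~\ref{orig}}

\begin{IEEEproof}
Choose $a_l\equiv N_l\pmod M$ with $|a_1-a_2|\le M/2$, and number the integers so that $a_1\le a_2$. Sort the $2K$ numbers $a_l+\Delta_{l,k}$. Let $A$ be the list of the first $K$ and $B$ the list of the last $K$. None of the numbers is below $a_1-\tau$, and at least $K$ of them are at most $a_1+\tau$, so all entries of $A$ are within $\tau$ of $a_1$. By symmetry, all entries of $B$ are within $\tau$ of $a_2$.

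The $2K$ numbers lie in an interval shorter than $M$, so the sequence $(z_i)$ is the concatenation of the blocks $\ldots,A,B,A+M,B+M,\ldots$. Two successive gaps between blocks are $K$ indices apart, and their sum is
$$
M-(\max A-\min A)-(\max B-\min B)\ge M-4\tau>M/2 .
$$
The $K$ nonnegative sums $D_k+D_{k+K}$ add up to $M$, so this sum is the unique largest one. Hence, before the possible subtraction, $(\Omega_2,\Omega_1)$ is $(A,B)$ or $(B,A+M)$, up to a common translation by a multiple of $M$.

The final lists are therefore $A+n_1M$ and $B+n_2M$ in some order, with integers $n_1,n_2$. Define $Q_l$ by $N_l-MQ_l=a_l+n_lM$. Then:
\begin{itemize}
\item[(a)] One list lies within $\tau$ of $N_1-MQ_1$, and the other within $\tau$ of $N_2-MQ_2$.
\item[(b)] Together the lists consist of the $2K$ numbers $x_{l,k}-MQ_l$, and entries congruent modulo $M$ are equal.
\end{itemize}
Statement (a) follows from the first paragraph. For (b), suppose first that $a_2-a_1>2\tau$. Then $A$ consists of the $a_1+\Delta_{1,k}$, $B$ consists of the $a_2+\Delta_{2,k}$, and no entry of $A$ is congruent to an entry of $B$. So (b) holds whatever $n_1,n_2$ are. If instead $a_2-a_1\le2\tau$, then all entries of $A$ and $B$ are within $4\tau<M/2$ of each other. The subtraction rule leaves $(A,B)$ unchanged and turns $(B,A+M)$ into $(B,A)$. Thus $n_1=n_2$, and (b) holds again.

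By (b), $w_{l,k}=x_{l,k}-MQ_l$. By (a), this number is within $2\tau<M/2$ of the mean of any list containing it. Hence $q_{l,k}=(\tilde r_{l,k}-w_{l,k})/M\equiv Q_l\pmod{m_k}$, which proves (\ref{key}).

If $Q_1,Q_2\in\mathbb Z_d$, Step 3 returns them by Lemma~\ref{unique}. When $Q_1=Q_2$, (a) gives (\ref{goal}). When $Q_1\ne Q_2$, the last paragraph of the proof of Theorem~\ref{main} shows that $\hat N_l$ is an average of some of the $x_{l,k}$, which again gives (\ref{goal}).

Finally, assume (\ref{origrange}). All entries of the lists are below $M$, so $MQ_l>x_{l,1}-M\ge-M$. The list $\Omega_2$ contains $z_{k_0}\ge0$, so $\min\Omega_2\ge-2\tau$. Whether or not $M$ was subtracted, $\max\Omega_1>\min\Omega_2-M/2$. Each list thus has an entry above $-M/2-2\tau$, and (a) gives $MQ_l<N_l+M/2+3\tau\le Md$. Hence $Q_l\in\mathbb Z_d$.
\end{IEEEproof}

\end{document}
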